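# Optimal exploration via delayed linear loss perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomised algorithm for self-concordant generalised linear bandits with expected regret $O(d\sqrt{nv_\star})$, plus a term polylogarithmic in the horizon $n$. Here $d$ is the dimension and $v_\star$ is the reward variance of the best arm. The leading term has a universal constant and no logarithmic factor, and it matches the known lower bound. The best previous rate for linear loss perturbations and Thompson sampling was $\tilde O(d^{3/2}\sqrt{nv_\star})$, after a warm-up. Our algorithm needs no warm-up routine, accesses the arms only through linear optimisation, and satisfies high probability bounds without being tuned to the confidence level. We also show that when the arm set changes adaptively, the factor $d^{3/2}$ is unavoidable for any learner making polynomially many linear optimisation calls.

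## 1 INTRODUCTION

Randomised exploration is attractive because choosing an arm under a randomised model is no harder than choosing one under a known model. Janz et al. (2024) proposed to randomise by adding a linear term to the model-fitting loss. Their main theorem states that, in self-concordant generalised linear bandits (GLBs), the resulting algorithm, EVILL, has regret
$$\tilde O(d^{3/2}\sqrt{nv_\star})+O(\tau),$$
where $\tau$ is the length of a warm-up. The original proof contained an error. Perneczky et al. (2026) gave a correct argument for the same rate for Thompson sampling, which Janz et al. report carries over to EVILL.

This guarantee has two weaknesses. First, it exceeds the $\Omega(d\sqrt{nv_\star})$ lower bound for logistic bandits (Abeille et al., 2021) by $\sqrt d$. The excess comes from inflating the perturbations to obtain optimism (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Second, the warm-up solves a design problem over the whole arm set, and its length scales with $\kappa$, the largest inverse variance over all admissible parameters. Optimistic algorithms do attain $\tilde O(d\sqrt{nv_\star})$ (Abeille et al., 2021; Lee et al., 2024; Liu et al., 2024). However, they maximise an upper confidence bound over the arms, which can be intractable even when linear optimisation is easy.

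For *linear* bandits, the $\sqrt d$ gap has recently been closed. Abeille et al. (2025) did so for smooth, strongly convex arm sets. Gopalan (2026) obtained $O(d\sqrt n)$ expected regret on arbitrary fixed arm sets, by freezing the centre of the perturbations over epochs of doubling length. That work is the closest to ours, and we adopt its epoch structure. Its analysis uses the linearity of least squares and a known subgaussian noise scale. Neither is available in a GLB, where the estimator is nonlinear and the information in a reward depends on the unknown parameter. Gopalan also asks whether high probability bounds are possible without tuning to the confidence level, and whether changing arm sets can be handled.

Our contributions are as follows.

- We introduce *delayed EVILL* (DEVILL), and prove that its expected regret is $O(d\sqrt{nv_\star})$ plus a polylogarithmic term (Theorem 1). To our knowledge, no earlier GLB algorithm, randomised or optimistic, attains this leading term without logarithmic factors.
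- We remove the warm-up routine. Our second-order term is quadratic in $d$, where that of Perneczky et al. is cubic, and it replaces $\kappa$ with an instance-dependent quantity.
- We prove tail bounds that hold for a single tuning across confidence levels. For Gaussian rewards and a known horizon, this answers the first of the two questions above.
- We answer the second negatively for adaptively chosen arm sets (Theorem 2).

The improved bound is for DEVILL. We do not claim it for unmodified EVILL.

## 2 PROBLEM SETTING

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_2^d$ for its unit ball, and $\|z\|_H^2=z^\top Hz$. The Loewner order is $\preceq$. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^d$, and $\mathbb E_Z$ integrates over $Z$ alone.

**Bandits & regret.** Let $Q$ be a non-degenerate distribution on $\mathbb R$ and let $\psi(u)=\log\int e^{uy}Q(dy)$, which may be $+\infty$. In the interior of the domain of $\psi$, the law $Q_u(dy)=e^{uy-\psi(u)}Q(dy)$ has mean $\mu(u)=\dot\psi(u)$ and variance $\dot\mu(u)>0$. Playing an arm $x\in\mathcal X\subset\mathbb R^d$ yields a fresh reward from $Q_{x^\top\theta_\star}$, where $\theta_\star$ is unknown.

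The learner has an oracle that returns a measurable choice $x(\theta)\in\arg\max_{x\in\mathcal X}x^\top\theta$. We put $x_\star=x(\theta_\star)$ and
$$\Delta(x)=\mu(x_\star^\top\theta_\star)-\mu(x^\top\theta_\star),\qquad v(x)=\dot\mu(x^\top\theta_\star),\qquad v_\star=v(x_\star).$$
The regret $R(n)$ is the sum of $\Delta$ over the arms played in the first $n$ rounds.

**Assumption 1.** For known $S,M,L>0$:

1. $\psi$ is finite on a neighbourhood of $\mathcal I=[-S-1/M,\,S+1/M]$, and $|\ddot\mu|\le M\dot\mu$ on $\mathcal I$;
2. $\dot\mu\le L$ on $[-S,S]$;
3. $\mathcal X\subset B_2^d$ is compact and non-empty, and $\|\theta_\star\|\le S$.

Janz et al. impose the first two conditions on all of $\mathbb R$. Like Perneczky et al., we need them only locally.

**Variance function.** Define $V(\mu(u))=\dot\mu(u)$ for $|u|\le S$, and extend $V$ to $\mathbb R$ by clipping its argument to $[\mu(-S),\mu(S)]$. Since $V'(\mu(u))=\ddot\mu(u)/\dot\mu(u)$, the function $V$ is $M$-Lipschitz.

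**Examples.** Before clipping, logistic bandits have $V(y)=y(1-y)$, with $M=1$ and $L=1/4$. Poisson bandits have $V(y)=y$, with $M=1$ and $L=e^S$. Gaussian bandits have $V=L=1$, and any $M>0$ is valid.

## 3 THE DEVILL ALGORITHM

The algorithm has two inputs,
$$\ell\ge 2+\log\big(nd(1+S^2(L+M^2))\big)\qquad\text{and}\qquad a\in[1,\sqrt\ell\,].\tag{1}$$
The default is $a=1$. With universal constants $c_1,c_2,c_3$ fixed in the appendices, set
$$\lambda=1/S^2,\qquad N=c_1(L+M^2d\ell^2),\qquad m_k=2^{k-1}\lceil c_3d\ell^3\rceil.$$
Let $i_+$ be the least integer with $a^24^{i_+}\ge4\ell$. Let $\pi$ be the distribution on $\{0,\dots,i_+\}$ with $\pi_i\propto4^{-i}(i+1)^{-2}$.

Time is divided into *epochs*. Epoch $k$ consists of $m_k$ *blocks*, and each block repeats a single arm.

> **Algorithm 1 (DEVILL).** Set $\hat\theta_1=0$. For each epoch $k=1,2,\dots$, set $H_1=\lambda I_d$, and for $j=1,\dots,m_k$:
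>
> 1. Draw $\iota_j\sim\pi$ and $Z_j\sim\mathcal N(0,I_d)$ independently. Set $A_j=c_2a2^{\iota_j}$ and $W_j=A_jH_j^{1/2}Z_j$.
> 2. Compute $\theta_j=\arg\min_\theta\{\frac12\|\theta-\hat\theta_k\|_{H_j}^2-W_j^\top\theta\}$ and $X_j=x(\theta_j)$.
> 3. Play $X_j$ until the number of plays $t$ in this block and their average reward $\bar y$ satisfy $tV(\bar y)\ge N$. Call this number $\tau_j$.
> 4. Play $X_j$ a further $\tau_j$ times. Let $\bar Y_j$ be the average of these further rewards.
> 5. Set $H_{j+1}=\lambda I_d+(1-\ell/m_k)(H_j-\lambda I_d)+\ell NX_jX_j^\top$.
>
> At the end of the epoch, compute
> $$\hat\theta_{k+1}=\arg\min_{\theta\in\mathbb R^d}\ \frac\lambda2\|\theta\|^2+\sum_{j=1}^{m_k}\tau_j\big(\psi(X_j^\top\theta)-\bar Y_jX_j^\top\theta\big).\tag{2}$$

The objective in (2) is proper, lower semicontinuous and strongly convex, so it has a unique minimiser. The algorithm makes one oracle call per block and $O(\log n)$ likelihood fits in total.

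### 3.1 Why do small perturbations suffice?

We give an informal account here. The proofs are in the appendices.

**Delay.** Adaptively collected data can leave an estimate wrong by $\sqrt d$ standard deviations in an important direction. Within an epoch of DEVILL, the arms do not depend on the rewards used in (2). The estimation error is then comparable to a Gaussian vector, and perturbations of constant scale dominate it.

**Blocks.** EVILL weights its perturbations by an estimate of the Fisher information, and its warm-up makes that estimate reliable. DEVILL instead makes the information in every block roughly equal, with $\tau_jv(X_j)\approx N$. A block on a nearly optimal arm lasts about $N/v_\star$ rounds, so there are about $nv_\star/N$ blocks. This produces the factor $\sqrt{v_\star}$.

**Discounting.** The elliptical potential argument usually costs a logarithm. In step 5, recent arms are weighted up by $\ell$ and forgotten at rate $\ell/m_k$, which cancels that logarithm. A single $H_j$ may overstate the information collected, but the average of the $H_j$ does not, and this suffices.

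**Random scales.** The scale $A_j$ has second moment $O(a^2)$, so randomising it costs only a constant factor. Its occasional large values explore enough to protect against rare, large estimation errors.

### 3.2 Relation to earlier methods

Step 2 applies the linear perturbation of Janz et al. to a quadratic surrogate for the loss. The frozen centre and doubling epochs are due to Gopalan (2026). So is the strategy of comparing estimation error with the perturbation through a gap-penalised convex function. Related Gaussian widths appear in the designs of Katz-Samuels et al. (2020).

Steps 3 and 4 combine two classical ideas: two-stage sampling (Stein, 1945) and stopping on observed information (Lai and Siegmund, 1983). Discounted design matrices are used for non-stationary bandits by Russac et al. (2019). Our analysis of (2) is related to the fixed-design bounds of Jun et al. (2021). Simchi-Levi et al. (2022) use extra exploration to lighten regret tails. Kitamura et al. (2026) use both signs of a perturbation in their algorithm, whereas we do so only in the analysis.

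## 4 RESULTS FOR GENERALISED LINEAR BANDITS

### 4.1 Regret guarantees

Define
$$\omega=\min\{d,\ 1+\log|\mathcal X|\},\qquad\rho=\max_{x\in\mathcal X}\frac{\Delta(x)}{v(x)},\qquad B=\rho\,d\ell^3(L+M^2d\ell^2).$$
None of $\omega$, $\rho$ or $v_\star$ is given to the algorithm.

**Theorem 1.** *There are universal constants $c_1,c_2,c_3,C_\star$ such that the following holds under Assumption 1 and (1). For every $\delta\in[e^{-\ell},1)$, with probability at least $1-\delta$, DEVILL satisfies*
$$R(n)\le C_\star\,a\Lambda\log(e\Lambda)\sqrt{d\,\omega\,nv_\star}+C_\star B,\qquad\text{where }\Lambda=1+\frac{\log(1/\delta)}{a^2}.$$
*Moreover, for $a=1$,*
$$\mathbb E R(n)\le C_\star\sqrt{d\,\omega\,nv_\star}+C_\star B.$$

Since $\omega\le d$, the leading term in expectation is at most $C_\star d\sqrt{nv_\star}$, whatever the values of $S$, $M$, $L$ and $\kappa$. If $\delta$ is known, taking $a^2=\max\{1,\log(1/\delta)\}$ gives the leading term $O(d\sqrt{nv_\star\log(e/\delta)})$. For finite arm sets we recover the $\sqrt{dnv_\star\log|\mathcal X|}$ scaling that Mason et al. (2022) obtained for logistic bandits by experimental design.

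**Remark 1.** With $\kappa=\max_{|u|\le S}1/\dot\mu(u)$, we have $\rho\le\kappa\max_x\Delta(x)$. For the smallest admissible $\ell$, $B=\tilde O(\rho(Ld+M^2d^2))$. With the usual confidence widths, the warm-up bound of Perneczky et al. is $\tilde O(\kappa(Ld+M^2d^3))$ rounds. Our first epoch does the work of a warm-up, but it follows the same rule as every other epoch.

**Remark 2.** Consider Gaussian rewards with $S=1$ and $n\ge d$. Take $a=1$, $\ell=n^{1/6}+2+\log(3nd)$ and $M=1/(\ell\sqrt d)$. Then $\rho\le2$ and $B=O(d\sqrt n)$. For $\delta<e^{-\ell}$, we have $R(n)\le2n\le2\sqrt n\log^3(1/\delta)$ deterministically. Thus one algorithm has expected regret $O(d\sqrt n)$ and, for *every* $\delta\in(0,1)$, regret $O(d\sqrt n\log^3(e/\delta))$ with probability $1-\delta$.

### 4.2 A lower bound for changing arm sets

Suppose now that the rewards are $\mathcal N(x^\top\theta_\star,1)$ and that the arm set $\mathcal X_t\subset B_2^d$ of round $t$ may depend on earlier arms and rewards. Regret is measured against the best arm of each round. An *oracle learner with budget $q$* sees $\mathcal X_t$ only by submitting unit vectors $y$ and receiving maximisers of $y^\top x$ over $\mathcal X_t$. It plays one of the arms returned in that round, and makes at most $q$ calls in total.

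**Theorem 2.** *Let $q\ge n\ge d^3$ and $d\ge32\log(4q)$. For every oracle learner with budget $q$, there are $\theta_\star\in B_2^d$ and a rule for choosing the arm sets such that, with probability at least $1/4$,*
$$R(n)\ge\frac{d^{3/2}}{64}\sqrt{\frac n{\log(4q)}}.$$

In this setting, inflated Thompson sampling has regret $\tilde O(d^{3/2}\sqrt n)$ (Agrawal and Goyal, 2013), while optimism attains $\tilde O(d\sqrt n)$ (Abbasi-Yadkori et al., 2011). Theorem 2 shows that polynomially many oracle calls cannot close this gap.

## 5 CONCLUSION

Linear loss perturbations attain the optimal variance-sensitive leading term on any fixed arm set, once model updates are delayed and arms are repeated to equalise their information. Our results are theoretical, and we have not optimised the constants or the powers of $\ell$ in $B$. We leave open whether the same rate is possible with a fully streaming estimator, or for arm sets that change obliviously.

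## A PRELIMINARIES, AND THE BASICS OF SELF-CONCORDANCE

We take $c_1=3000$ and $c_2=32C_0$, where $C_0$ is the absolute constant of Lemma 5. The letter $C$ denotes a constant that may change between lines and may depend on $c_1,c_2$, but not on $c_3$. The constant $c_3\ge1$ is chosen last, and sufficiently large.

Write $p=e^{-4\ell}$. From the definitions, $\ell\ge2$, $n\le e^{\ell-2}$ and
$$a^24^{i_+}\le16\ell,\qquad A_j^2\le C\ell,\qquad\mathbb EA_j^2\le Ca^2,\qquad 1/\pi_i\le2\cdot4^i(i+1)^2\le C\ell^2.\tag{3}$$

### A.1 Self-concordance and block lengths

Let $|u|\le S$ and $|s|\le1/M$. Assumption 1 gives $e^{-M|s|}\le\dot\mu(u+s)/\dot\mu(u)\le e^{M|s|}$. Integrating once and then twice, and using $e^y-1-y\le y^2$ on $[0,1]$, we obtain
$$|\mu(u+s)-\mu(u)-s\dot\mu(u)|\le Ms^2\dot\mu(u),\tag{4}$$
$$\log\mathbb E_{Y\sim Q_u}e^{s(Y-\mu(u))}=\psi(u+s)-\psi(u)-s\mu(u)\le s^2\dot\mu(u).\tag{5}$$
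Inequality (5) is a version of Lemma 1 of Janz et al. (2024).

**Lemma 1.** *In each block, $N/2\le\tau_jv(X_j)\le3N$ with probability at least $1-2p$.*

*Proof.* Condition on $X_j$. Write $v=v(X_j)$ and $t_0=\lceil2N/v\rceil$. Since $v\le L\le N$, we have $2N\le t_0v\le3N$. Let $T_t$ be the sum of the first $t$ centred rewards from the stream used in step 3. Doob's inequality and (5), with $s=\pm1/(12M)$, give
$$\mathbb P\Big(\max_{t\le t_0}|T_t|\ge\frac N{2M}\Big)\le2\exp\Big(-\frac N{24M^2}+\frac{3N}{144M^2}\Big)=2e^{-N/(48M^2)}\le2p.$$
Outside this event, the Lipschitz property of $V$ gives $|tV(\bar y)-tv|\le M|T_t|\le N/2$ for all $t\le t_0$. Hence $\tau_j\le t_0$ and $\tau_jv\ge N/2$. ∎

### A.2 Three probabilistic tools

**Lemma 2.** *Let $b_1,\dots,b_m\in[0,1]$ be adapted to a filtration with conditional expectations $\mathbb E_j$. Each of the following holds with probability at least $1-p$:*
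$$\sum_jb_j\le2\sum_j\mathbb E_{j-1}b_j+4\ell,\qquad\qquad\sum_j\mathbb E_{j-1}b_j\le2\sum_jb_j+8\ell.$$

*Proof.* On $[0,1]$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Therefore $\exp\sum_j(b_j-2\mathbb E_{j-1}b_j)$ and $\exp\sum_j(\frac12\mathbb E_{j-1}b_j-b_j)$ have mean at most one. Apply Markov's inequality. ∎

**Lemma 3.** *For a seminorm $|\cdot|$ on $\mathbb R^d$, the map $H\mapsto\mathbb E_Z|H^{-1/2}Z|$ on positive definite matrices is nonincreasing in the Loewner order. Its value at an average of finitely many matrices is at most the average of its values.*

*Proof.* Enlarging a Gaussian covariance amounts to adding an independent centred vector, so monotonicity follows from Jensen's inequality.

For the second claim, note that the expectation depends only on the covariance $H^{-1}$. After a linear change of variables, which replaces the seminorm by another, we may assume that $H_1,\dots,H_r$ average to $I_d$. Since $h^{-1/2}\ge1-(h-1)/2$ for $h>0$, the symmetric matrix $P=\frac1r\sum_jH_j^{-1/2}$ satisfies $P\succeq I_d$, and so $P^2\succeq I_d$. Thus
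$$\mathbb E_Z|Z|\le\mathbb E_Z|PZ|\le\frac1r\sum_j\mathbb E_Z|H_j^{-1/2}Z|.\qquad∎$$

The last tool is Talagrand's comparison inequality in tail form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Here $\|\cdot\|_{\psi_2}$ is the usual subgaussian norm.

**Lemma 4.** *There is an absolute constant $c$ with the following property. Let $\xi$ be a centred random vector with $\|y^\top\xi\|_{\psi_2}\le\sigma\|y\|$ for all $y$, and let $\mathcal T\subset\mathbb R^d$ be bounded and symmetric. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{y\in\mathcal T}y^\top\xi\le c\sigma\Big(\mathbb E_Z\sup_{y\in\mathcal T}y^\top Z+u\sup_{y\in\mathcal T}\|y\|\Big).$$

Every seminorm has the form $|z|=\sup_{y\in\mathcal T}y^\top z$ for such a $\mathcal T$, and then $\sup_{\mathcal T}\|y\|\le\sqrt{\pi/2}\,\mathbb E_Z|Z|$. For $u\ge1$, the conclusion therefore implies $|\xi|\le3c\sigma u\,\mathbb E_Z|Z|$.

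## B THE REGULARISED MLE UNDER A FIXED DESIGN

We show that the error of (2) is no larger than that of its Gaussian approximation, up to a constant, in any given seminorm.

**Lemma 5.** *Fix arms $X_1,\dots,X_m$ and counts $\tau_j$ with $\nu_j:=\tau_jv(X_j)\ge N/2$. Let $\bar Y_j$ be the average of $\tau_j$ draws from $Q_{X_j^\top\theta_\star}$, all draws being independent. Let $\hat\theta$ be the minimiser in (2), and put $G=\lambda I_d+\sum_j\nu_jX_jX_j^\top$. There is an event $\mathcal A$ of probability at least $1-2(m+d)p$ such that, for every seminorm $|\cdot|$ and every $u\ge1$,*
$$\mathbb P\big(\mathcal A\cap\{|\hat\theta-\theta_\star|>C_0u\,\mathbb E_Z|G^{-1/2}Z|\}\big)\le2e^{-u^2},$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $u_j=X_j^\top\theta_\star$, $f_j=G^{-1/2}X_j$ and $U=\sum_j\tau_j(\bar Y_j-\mu(u_j))f_j$. Then $\sum_j\nu_jf_jf_j^\top\preceq I_d$, so $\|f_j\|^2\le1/\nu_j\le2/N$.

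*The linear term.* For a unit vector $y$ and $|s|\le\sqrt{N/2}/M$, (5) gives $\log\mathbb Ee^{sy^\top U}\le s^2$. Hence
$$\mathbb P(|y^\top U|>r)\le2e^{-r^2/4}\qquad\text{for }0\le r\le\sqrt{2N}/M.\tag{6}$$
This range includes $r=4\sqrt{d\ell}$. Let $\mathcal A$ be the event that $|y^\top U|\le4\sqrt\ell$ for the $d$ coordinate vectors $y$ and for the directions $y$ of the nonzero $f_j$. By (6), $\mathcal A$ has the stated probability. On $\mathcal A$ we have $\|U\|\le4\sqrt{d\ell}$. Consequently, $U\mathbf 1_{\mathcal A}$ satisfies the tail bound in (6) for all $r\ge0$.

*The remainder.* Write $\theta=\theta_\star+G^{-1/2}z$. The gradient of (2) vanishes at $\theta$ precisely when $z=\Phi(z)$, where
$$\Phi(z)=U-\lambda G^{-1/2}\theta_\star-\sum_j\nu_jh_j(z)f_j,\qquad h_j(z)=\frac{\mu(u_j+f_j^\top z)-\mu(u_j)}{\dot\mu(u_j)}-f_j^\top z.$$
Work on $\mathcal A$, and let $\|z-U\|\le2$. Then $\|z\|\le6\sqrt{d\ell}$ and $|f_j^\top z|\le9\sqrt{\ell/N}\le1/M$. By (4), $|h_j(z)|\le M(f_j^\top z)^2$. Using $\sum_j\nu_jf_jf_j^\top\preceq I_d$ twice,
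$$\Big\|\sum_j\nu_jh_j(z)f_j\Big\|\le\Big(\sum_j\nu_jh_j(z)^2\Big)^{1/2}\le M\max_j|f_j^\top z|\,\|z\|\le54M\ell\sqrt{d/N}\le1.$$
Also, $\|\lambda G^{-1/2}\theta_\star\|\le\sqrt\lambda S=1$. So $\Phi$ maps the ball $\{z:\|z-U\|\le2\}$ continuously into itself, and it has a fixed point there by Brouwer's theorem. By strong convexity of (2), this fixed point is $\hat z=G^{1/2}(\hat\theta-\theta_\star)$.

*Conclusion.* For all unit $y$ and $r\ge0$, we have shown that $\mathbb P(|y^\top\hat z|\mathbf 1_{\mathcal A}>2+r)\le2e^{-r^2/4}$. Thus $\hat z\mathbf 1_{\mathcal A}$ is subgaussian with an absolute constant. Multiplying it by an independent random sign centres it and changes no seminorm. Now apply Lemma 4 with the seminorm $z\mapsto|G^{-1/2}z|$. ∎

## C WHAT THE PERTURBATIONS ACHIEVE IN ONE EPOCH

Fix an epoch $k$ with $m=m_k\le2n$, and condition on the earlier epochs. With $J(\theta)=\max_{x\in\mathcal X}x^\top\theta$, define
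$$\hat g_k(x)=J(\hat\theta_k)-x^\top\hat\theta_k,\qquad\varepsilon_k=a\sqrt{\frac{d\omega}{m_kN}},$$
$$D_k(z)=J(\hat\theta_k+z)+J(\hat\theta_k-z)-2J(\hat\theta_k)=\max_{x,y\in\mathcal X}\{(x-y)^\top z-\hat g_k(x)-\hat g_k(y)\}.\tag{7}$$
The function $D_k$ is convex, even, continuous and nonnegative, and $D_k(0)=0$. For a constant $C_1$ chosen in the next lemma, let $|\cdot|_{k,i}$ be the seminorm whose closed unit ball is
$$\{z:D_k(z)\le C_14^i(i+1)\varepsilon_k\}.$$

**Lemma 6.** *There is a constant $C_1$, independent of $c_3$, such that the following hold with probability at least $1-(m+3)p$.*

*(a) The blocks can be divided into regular and irregular ones, with at most $Cd\ell$ irregular, so that*
$$\hat g_k(X_j)\le\frac1{4M}\ \text{ for regular }j,\qquad\sum_{j\text{ regular}}\hat g_k(X_j)\le Cm\varepsilon_k.$$

*(b) With $\bar G=\lambda I_d+N\sum_jX_jX_j^\top$, for every $0\le i\le i_+$,*
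$$\mathbb E_Z|\bar G^{-1/2}Z|_{k,i}\le\frac{2\sqrt2}{c_2a2^i}.$$

*Proof.* We have $\theta_j=\hat\theta_k+\xi_j$, where $\xi_j=A_jH_j^{-1/2}Z_j$. Let $\mathbb E_j$ condition on $(\iota_s,Z_s)_{s\le j}$. These variables determine $H_{j+1}$.

*Step 1: reflection.* Let $X_j^\pm=x(\hat\theta_k\pm\xi_j)$, so that $X_j^+=X_j$. Adding the two identities $J(\hat\theta_k\pm\xi_j)=J(\hat\theta_k)-\hat g_k(X_j^\pm)\pm\xi_j^\top X_j^\pm$ gives
$$D_k(\xi_j)+\hat g_k(X_j^+)+\hat g_k(X_j^-)=(X_j^+-X_j^-)^\top\xi_j.$$
All three terms on the left are nonnegative. Define
$$\beta_j^\pm=\min\{1,\ell N\|X_j^\pm\|_{H_j^{-1}}^2\},\qquad\beta_j=\max\{\beta_j^+,\beta_j^-\},\qquad\zeta_j=\sup_{x\in\mathcal X\setminus\{0\}}\frac{|x^\top H_j^{-1/2}Z_j|}{\|x\|_{H_j^{-1}}},$$
with $\sup\emptyset=0$. Whenever $\beta_j<1$, it follows that
$$D_k(\xi_j)+\hat g_k(X_j)\le2A_j\zeta_j\sqrt{\beta_j/(\ell N)}.\tag{8}$$

*Step 2: the potential.* Unrolling step 5 of the algorithm gives
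$$H_j=\lambda I_d+\ell N\sum_{s<j}(1-\ell/m)^{j-1-s}X_sX_s^\top.$$
Summing the geometric series,
$$H_j\preceq(\lambda+mN)I_d,\qquad\frac1m\sum_{j=1}^mH_j\preceq\bar G.\tag{9}$$
Moreover, $H_{j+1}\succeq(1-\ell/m)(H_j+\ell NX_jX_j^\top)$. Take determinants and telescope. Using $\ell/m\le1/2$, $m\le2n$ and (1),
$$\sum_j\log\big(1+\ell N\|X_j\|_{H_j^{-1}}^2\big)\le d\log(1+mNS^2)+2d\ell\le Cd\ell.$$
Since $\min\{1,y\}\le2\log(1+y)$, we get $\sum_j\beta_j^+\le Cd\ell$. By symmetry of $Z_j$, $\mathbb E_{j-1}\beta_j\le2\mathbb E_{j-1}\beta_j^+$. Apply the second part of Lemma 2 to $\beta_j^+$ and the first part to $\beta_j$. With probability at least $1-2p$,
$$\sum_j\mathbb E_{j-1}\beta_j\le Cd\ell,\qquad\sum_j\beta_j\le Cd\ell.\tag{10}$$

*Step 3: the size of the perturbations.* The variable $\zeta_j$ is at most $\|Z_j\|$. For finite $\mathcal X$, it is also conditionally a maximum of at most $|\mathcal X|$ absolute standard normals. Hence
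$$\mathbb E_{j-1}e^{\zeta_j^2/4}\le\min\{2^{d/2},\sqrt2|\mathcal X|\}\le e^\omega.$$
So $\mathbb E_{j-1}\zeta_j^2\le4\omega$, and $\zeta_j^2\le4\omega+16\ell$ except with probability $p$. The scale $A_j$ is independent of $\zeta_j$ and of the past. Use (3), and apply Lemma 2 to $A_j^2\zeta_j^2$ truncated at $C\omega\ell^2$ and rescaled. With probability at least $1-(m+1)p$,
$$\max_jA_j^2\zeta_j^2\le C\omega\ell^2,\qquad\sum_jA_j^2\zeta_j^2\le Ca^2\omega m+C\omega\ell^3\le Ca^2\omega m.\tag{11}$$
From now on, assume that (10) and (11) hold.

*Step 4: proof of (a).* Call block $j$ regular if $\beta_j<1$ and $\hat g_k(X_j)\le1/(4M)$. By (10), at most $Cd\ell$ blocks have $\beta_j=1$. By (8), (10) and (11),
$$\sum_{j:\beta_j<1}\hat g_k(X_j)^2\le\frac{Cd\omega\ell^2}N\le\frac{C\omega}{M^2}.$$
So at most $C\omega\le Cd$ further blocks are irregular. By (8) and Cauchy–Schwarz,
$$\sum_{j:\beta_j<1}\hat g_k(X_j)\le\frac2{\sqrt{\ell N}}\sqrt{Ca^2\omega m}\sqrt{Cd\ell}\le Cm\varepsilon_k.$$

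*Step 5: proof of (b).* Fix $i$. By (10), $\pi_i\sum_j\mathbb E_{j-1}[\beta_j\mid\iota_j=i]\le Cd\ell$. So there is a set $\mathcal J$ of at least $m/2$ indices with
$$\mathbb E_{j-1}[\beta_j\mid\iota_j=i]\le b:=\frac{2Cd\ell}{m\pi_i}.$$
By (3), $8b<1$ once $c_3$ is large enough.

Take $j\in\mathcal J$. Hold $H_j$ fixed, set $\iota_j=i$, and replace $Z_j$ by a fresh $Z$. By Markov's inequality, with probability at least $3/4$ both $\beta_j\le8b$ and $\zeta_j^2\le32\omega$. In that case (8) and (3) give
$$D_k(c_2a2^iH_j^{-1/2}Z)\le Ca2^i\sqrt{\frac{d\omega}{mN\pi_i}}\le C_14^i(i+1)\varepsilon_k,$$
which defines $C_1$. Thus the seminorm $\varphi(z)=|c_2a2^iH_j^{-1/2}z|_{k,i}$ satisfies $\mathbb P(\varphi(Z)\le1)\ge3/4$.

Write $\varphi(z)=\sup_{y\in\mathcal T}y^\top z$ with $\mathcal T$ symmetric. Each $y\in\mathcal T$ has $\mathbb P(|y^\top Z|\le1)\ge3/4$, which forces $\|y\|\le1$. So $\varphi$ is $1$-Lipschitz, and $\operatorname{Var}\varphi(Z)\le1$ by the Gaussian Poincaré inequality. A mean and a median differ by at most one standard deviation, so $\mathbb E_Z\varphi(Z)\le2$. We have shown that
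$$\mathbb E_Z|H_j^{-1/2}Z|_{k,i}\le\frac2{c_2a2^i}\qquad\text{for all }j\in\mathcal J.$$
By (9), the average of $H_j$ over $\mathcal J$ is at most $2\bar G$. Lemma 3 now gives (b). ∎

## D PROOF OF THE REGRET BOUND

We imagine the algorithm running past round $n$. Whenever the conclusion of Lemma 1 holds for a block, the regret of that block is
$$2\tau_j\Delta(X_j)\le6N\frac{\Delta(X_j)}{v(X_j)}\le6N\rho.\tag{12}$$
If $m_1>n$, apply Lemma 1 to the first $n$ blocks. With probability at least $1-2np\ge1-e^{-\ell}$, we get $R(n)\le6N\rho m_1\le Cc_3B$, which proves the tail bound in this case. So assume $m_1\le n$.

Let $K$ be the least $k\ge2$ with $m_k\ge2env_\star/N$. Since $N\ge c_1v_\star$, we have $m_K\le2n$. Hence $\sum_{k\le K}m_k\le4n$ and $K\le C\ell$.

### D.1 The good event

Write $\eta_k=\hat\theta_k-\theta_\star$ and $F_k=D_k(8\eta_{k+1})$.

Generate the rewards in steps 3 and 4 of each block from separate independent streams, which does not change the law of the interaction. For an epoch $k\le K$, condition on the earlier epochs and on all perturbations and step 3 rewards of epoch $k$. This determines the arms, the counts, and whether the conclusions of Lemmas 1 and 6 hold. No choice within the epoch depends on its step 4 rewards, so these remain independent with their original laws.

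If the conclusions of Lemmas 1 and 6 hold throughout the epoch, then Lemma 5 applies, and $G\succeq\bar G/2$. By Lemmas 3 and 6(b),
$$\mathbb E_Z|G^{-1/2}Z|_{k,i}\le\frac4{c_2a2^i}=\frac1{8C_0a2^i}.$$
Let $\mathcal E_k$ be the event that those conclusions hold and that the event $\mathcal A$ of Lemma 5 occurs. Taking $u=a2^i$ in Lemma 5 bounds the probability that $\mathcal E_k$ occurs and $|8\eta_{k+1}|_{k,i}>1$. By the definition of this seminorm,
$$\mathbb P\big(\mathcal E_k\cap\{F_k>C_14^i(i+1)\varepsilon_k\}\big)\le2\exp(-a^24^i),\qquad0\le i\le i_+.\tag{13}$$

Let $\mathcal E$ be the event that, for every $k\le K$, $\mathcal E_k$ occurs and $F_k\le C_14^{i_+}(i_++1)\varepsilon_k$. Since $m_k\ge8d$,
$$\mathbb P(\mathcal E^c)\le\sum_{k\le K}\big(2m_k+(m_k+3)+2(m_k+d)+2\big)p\le24np\le e^{-\ell}/2.$$
By (3), $a4^{i_+}(i_++1)\le(a2^{i_+})^3\le64\ell^{3/2}$. Also, $\varepsilon_k/a\le1/(M\sqrt{c_3}\,\ell^{5/2})$. So for $c_3$ large enough,
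$$F_k\le1/M\qquad\text{on }\mathcal E,\text{ for all }k\le K.\tag{14}$$

### D.2 From estimated gaps to true gaps

Let $g(x)=(x_\star-x)^\top\theta_\star$. Set $E_1=0$ and, for $k\ge2$,
$$E_k=\max_{x,y\in\mathcal X}\Big\{(x-y)^\top\eta_k-\frac{g(x)+g(y)}2\Big\}\ge0.$$
We have $\hat g_k(x)=\max_y\{g(x)-g(y)+(y-x)^\top\eta_k\}$. Bounding each term gives an upper bound, and taking $y=x_\star$ gives a lower bound. For $k\ge2$,
$$\tfrac12g(x)-E_k\le\hat g_k(x)\le\tfrac32g(x)+E_k.\tag{15}$$
The upper bound also holds for $k=1$, since $\hat g_1=0$. Combining it with (7),
$$8(x-y)^\top\eta_{k+1}\le F_k+\hat g_k(x)+\hat g_k(y)\le F_k+\tfrac32\big(g(x)+g(y)\big)+2E_k.$$
Therefore $E_{k+1}\le E_k/4+F_k/8$. On $\mathcal E$, induction and (14) give $E_k\le1/(4M)$ for all $k\le K$. Multiplying the recursion by $m_{k+1}=2m_k$ and summing gives
$$\sum_{k\le K}m_kE_k\le\frac12\sum_{k<K}m_kF_k.\tag{16}$$

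### D.3 Summing the regret (proof of Theorem 1)

Work on $\mathcal E$. For a regular block in an epoch $2\le k\le K$, (15) gives
$$g(X_j)\le2\hat g_k(X_j)+2E_k\le1/M.$$
This has two consequences.

First, $v(X_j)\le ev_\star$, so the block lasts $2\tau_j\ge N/(ev_\star)$ rounds. For $c_3$ large enough, at least half of the blocks in epoch $K$ are regular. By the definition of $K$, they last at least $n$ rounds in total. It therefore suffices to bound the regret of epochs $1,\dots,K$. If $K=2$, then (12) gives $R(n)\le18N\rho m_1\le Cc_3B$, as required. So assume $K>2$, in which case $Nm_K\le4env_\star$.

Second, (4) gives $\Delta(X_j)\le2v(X_j)g(X_j)$. By (12), the regret of the block is at most $24N(\hat g_k(X_j)+E_k)$.

Charge $6N\rho$ to each block of the first epoch and to each irregular block. Lemma 6(a) and (16) then give
$$R(n)\le6N\rho(m_1+CKd\ell)+CN\sum_{k\le K}m_k\varepsilon_k+12N\sum_{k<K}m_kF_k.\tag{17}$$
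The first term is at most $Cc_3B$. For the other two, note that
$$Nm_k\varepsilon_k=a\sqrt{d\omega Nm_k}\le Ca\,2^{-(K-k)/2}\sqrt{d\omega nv_\star}.\tag{18}$$

For $k<K$, let $i_k$ be the smaller of $i_+$ and the least integer $i\ge0$ with $a^24^i\ge\log(4/\delta)+K-k$. When $i_k=i_+$, the bound $F_k\le C_14^{i_k}(i_k+1)\varepsilon_k$ is part of $\mathcal E$. By (13), the probability that $\mathcal E$ occurs and this bound fails for some other $k<K$ is at most
$$\sum_{k<K}\frac\delta2e^{-(K-k)}\le\frac\delta2.$$
Moreover, $4^{i_k}\le C\Lambda(K-k)$, and so $i_k+1\le C\log(e\Lambda)(K-k)$. Thus, with probability at least $1-e^{-\ell}/2-\delta/2\ge1-\delta$, the event $\mathcal E$ occurs and
$$F_k\le C\Lambda\log(e\Lambda)(K-k)^2\varepsilon_k\qquad\text{for all }k<K.$$
Insert this and (18) into (17). Since $\sum_{r\ge0}(1+r^2)2^{-r/2}<\infty$, the tail bound follows.

For the expectation, integrate this bound on the $(1-\delta)$-quantile of $R(n)$ over $\delta\in[e^{-\ell},1)$. With $a=1$, the function $\Lambda\log(e\Lambda)$ has a finite integral over $(0,1)$. Since $R(n)\le n\rho L$ always, the remaining quantiles contribute at most $e^{-\ell}n\rho L\le B$. ∎

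## E PROOF OF THE LOWER BOUND

We add to a small ball a single arm that points along the learner's current estimation error. That arm is nearly orthogonal to every query, so with good probability the oracle never returns it.

*Proof of Theorem 2.* Set
$$r^2=\frac{\log(4q)}{2d}\le\frac1{64},\qquad\sigma^2=\frac d{64nr^2},$$
and draw $\theta\sim\mathcal N(0,\sigma^2I_d)$. For a history $(X_s,Y_s)_{s<t}$, now indexed by rounds, define
$$\Sigma_t^{-1}=\sigma^{-2}I_d+\sum_{s<t}X_sX_s^\top,\qquad\bar\theta_t=\Sigma_t\sum_{s<t}X_sY_s,\qquad h_t=\frac{\theta-\bar\theta_t}{\max\{2\sigma\sqrt d,\ \|\theta-\bar\theta_t\|\}}.$$
The instance with parameter $\theta$ uses the arm sets $\mathcal X_t=rB_2^d\cup\{h_t\}$.

Couple this instance with a *reference run* that has the same parameter, reward noise and learner's randomness, but whose arm set is always $rB_2^d$. In the reference run, the oracle's answers carry no information about $\theta$. So, given the learner's randomness and the history before round $t$, the law of $\theta$ is $\mathcal N(\bar\theta_t,\Sigma_t)$. Each of the following three events of the reference run fails with probability at most $1/4$.

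1. *Every query $y$ made in any round $t$ satisfies $y^\top h_t<r$.* The queries of round $t$ are determined by the conditioning above, and $\Sigma_t\preceq\sigma^2I_d$. A violation requires $y^\top(\theta-\bar\theta_t)\ge2r\sigma\sqrt d$, which has conditional probability at most $e^{-2r^2d}=1/(4q)$. The expected number of violations is therefore at most $1/4$.

2. *$\max_{t\le n}\|\bar\theta_t\|\le\sigma\sqrt d/4$.* We have
$$\operatorname{tr}\Sigma_n\ge\frac{d^2}{\operatorname{tr}\Sigma_n^{-1}}\ge\frac{d^2}{d/\sigma^2+nr^2}=\frac{64}{65}d\sigma^2.$$
Hence $\mathbb E\|\bar\theta_n\|^2=d\sigma^2-\mathbb E\operatorname{tr}\Sigma_n\le d\sigma^2/64$. Apply Doob's inequality to the submartingale $\|\bar\theta_t\|^2$.

3. *$\frac34\sigma\sqrt d\le\|\theta\|\le\frac32\sigma\sqrt d$.* By Chebyshev's inequality, this fails with probability at most $(2/d)(16/7)^2$. That is at most $1/4$, because $d\ge32\log4>44$.

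With probability at least $1/4$, all three events occur. By the first and induction over the oracle calls, the two runs coincide. Every played arm thus has mean reward at most $r\|\theta\|\le\|\theta\|/8$. By the other two, $\|\theta-\bar\theta_t\|\le2\sigma\sqrt d$ and
$$h_t^\top\theta\ge\frac{\|\theta\|(\|\theta\|-\|\bar\theta_t\|)}{2\sigma\sqrt d}\ge\frac{\|\theta\|}4.$$
Consequently,
$$R(n)\ge\frac{n\|\theta\|}8\ge\frac3{32}n\sigma\sqrt d=\frac{3\sqrt2}{256}\,d^{3/2}\sqrt{\frac n{\log(4q)}}\ge\frac{d^{3/2}}{64}\sqrt{\frac n{\log(4q)}}.$$
On the same event, $\|\theta\|\le\frac32\sigma\sqrt d\le1$, because $n\ge d^3$. By Fubini's theorem, some fixed $\theta_\star\in B_2^d$ incurs this regret with probability at least $1/4$. ∎
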